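# Stochastic tree ensembles lose their regularization at stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** XBART fits a sum of regression trees by regrowing each tree from its root, with a split criterion and a stopping rule taken from BART. He and Hahn showed that, when the leaf parameters are redrawn jointly, the forest is a Markov chain with a unique stationary distribution. This paper identifies that distribution in large samples and finds it to be unregularized. On a fixed cutpoint grid in two or more dimensions, every tree splits all the way down to single grid cells, whatever the mean function and the hyper-parameters. With 100 cutpoints per variable, this holds for every ensemble of at least two trees and almost every covariate distribution. The stationary draws are then those of a flat-prior analysis of the full table of cell means: they have exact asymptotic coverage, even for pure interactions, but do not adapt to sparsity. Furthermore, for every $\varepsilon>0$ there are designs on which, given pure noise, each tree has at least $n^{1-\varepsilon}$ leaves and the mean squared error is at least $n^{-\varepsilon}$. On the same data, the BART posterior and single-tree XBART have $O(\log n)$ leaves.

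## 1 Introduction

Bayesian additive regression trees, or BART (Chipman et al., 2010), are valued for regularization that adjusts itself to the data. This reputation has theoretical support, since tree ensemble posteriors adapt to unknown smoothness and sparsity (Linero and Yang, 2018; Ročková and van der Pas, 2020). The usual samplers, however, can be slow to converge (Ronen et al., 2022; Kim and Ročková, 2023; Tan et al., 2024a). XBART (He et al., 2019; He and Hahn, 2020) replaces their local moves by a recursive procedure, GrowFromRoot, which draws a new tree at every step. The aim is to combine the regularization of BART with the speed of recursive partitioning.

GrowFromRoot is not a full conditional of the BART model, so it is not clear what XBART samples. He and Hahn (2020) give two partial answers. Adapting Scornet et al. (2015), they prove that a single tree is consistent under a condition on the mean function. They also prove, in their Theorem 2, that the forest has a stationary distribution if all leaf parameters are redrawn jointly before each tree is grown. They leave open what this distribution is, whether it approximates the BART posterior, and how well it estimates the mean function.

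The present paper answers these questions for the chain of their Theorem 2, which is reviewed in Section 2. The answers, stated in Section 3, are that the stationary distribution concentrates on the *largest* trees available, that it is asymptotically singular to the BART posterior as soon as one predictor is irrelevant, and that it has no polynomial rate of convergence uniformly over designs, even for the zero function.

The reason can be described briefly. When two trees share some structure, the data determine only the sum of their fits. The difference is governed by the prior and remains of order one as $n$ grows. To the tree being regrown, this difference looks like a strong signal, so the tree reproduces it. But a greedy tree need not do so economically. A function with the three cells $\{x_1=0\}$, $\{x_1=1,x_2=0\}$ and $\{x_1=1,x_2=1\}$ requires four leaves if the root happens to split on $x_2$. Once the extra leaf is shared, it acquires a random value of its own and becomes signal in turn. Sections 4 and 5 show that this growth overwhelms the stopping rule.

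Several ideas come from earlier work. The fixed-grid asymptotic framework is that of Tan et al. (2024a), who study a Metropolis–Hastings sampler for BART. Greedy trees can miss pure interactions (Tan et al., 2024b), and Brutzkus et al. (2020) use anti-concentration to show that a random perturbation of the problem removes this obstacle; here the algorithm supplies its own perturbation. We locate the stationary distribution by comparing the time needed to reach a set with the time needed to leave it, as in Ellison (2000). Finally, Liu et al. (2014) give conditions under which a different conditionally specified sampler, iterative imputation, does approach a Bayesian posterior.

## 2 The XBART forest chain

### 2.1 Growing a single tree

The data are $(x_i,y_i)$, $i=1,\dots,n$. A cutpoint $e=(j,k)$ divides a node according to $s_e(x)=1\{x^{(j)}\ge k\}$. Suppose that a node $A$ holds $n_A$ observations with mean residual $\bar u_A$. With error variance $\sigma^2$ and a $N(0,\tau)$ leaf prior, its marginal likelihood is, up to a factor that cancels,

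$$\mathfrak m(A)=\Big(1+\frac{\tau n_A}{\sigma^2}\Big)^{-1/2}\exp\Big\{\frac{\tau n_A^2\bar u_A^2}{2\sigma^2(\sigma^2+\tau n_A)}\Big\}.$$

Let $\mathcal C$ be the set of cutpoints that divide $A$ into nonempty children $A_0,A_1$. If $\mathcal C$ is empty, $A$ is a leaf. Otherwise, at depth $d$, GrowFromRoot chooses $e\in\mathcal C$, or stops, with probability proportional to

$$\Lambda_e=\frac{\mathfrak m(A_0)\mathfrak m(A_1)}{\mathfrak m(A)},\qquad \Lambda_\emptyset=|\mathcal C|\Big(\frac{(1+d)^\beta}{\alpha}-1\Big).\tag{1}$$

After a split it recurses on both children. The hyper-parameters $\alpha\in(0,1)$, $\beta\ge0$ and $\tau>0$ are arbitrary and fixed. There is no variable subsampling and no further limit on depth.

### 2.2 Tree ensembles

A forest consists of $L$ trees $T_1,\dots,T_L$, with $L$ fixed. An *update* of tree $h$ has two steps.

1. Draw all leaf parameters, and $\sigma^2$, from their posterior given the current forest. This gives step functions $g_1,\dots,g_L$.
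2. Replace $T_h$ by the result of GrowFromRoot applied to $y_i-\sum_{l\ne h}g_l(x_i)$.

The variance $\sigma^2$ either has an inverse-Gamma prior or is held fixed. A *sweep* updates trees $1,\dots,L$ in turn. All transition probabilities of a sweep are positive, so there is a unique stationary distribution $\nu_n$.

Let $F=\sum_l g_l$ be drawn by step 1 from a forest with law $\nu_n$. Its mean given the data, $\hat f$, is the limit of the XBART estimator as the number of sweeps grows.

## 3 The stationary distribution

This section states the results. Write $n_x$ for the number of observations at a design point $x$, write $\bar y(x)$ for their mean, and let $\mathrm{RSS}=\sum_i(y_i-\bar y(x_i))^2$. The responses need to satisfy only the following condition.

**Condition 1.** For a constant $R$, we have $\max_x|\bar y(x)|\le R$, $\sum_i y_i^2\le Rn$ and $\mathrm{RSS}\ge n/R$.

### 3.1 A fixed cutpoint grid

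Let the covariates take values in $\mathcal X=\{0,\dots,N\}^p$, with $p\ge2$. This covers continuous covariates with $N$ fixed cutpoints each. Call a tree *saturated* if each of its leaves is a single point of $\mathcal X$. Put

$$b=\lfloor (p-1)N/4\rfloor .$$

**Theorem 1.** *Assume Condition 1 and $n_x/n\to w^*(x)>0$ for all $x\in\mathcal X$. Suppose that $(L-1)b>2r$, where either*

*(a) $r=p(N+p+1)$; or*

*(b) $r=3p+2$, and $w^*$ lies outside a Lebesgue null subset of the simplex that depends only on $p$ and $N$.*

*Then, uniformly in the responses,*

$$\nu_n(\text{all } L \text{ trees are saturated})\ge1-n^{-1/2+o(1)}.$$

*The same bound holds after any $t\ge n^{r+1}$ sweeps, from any initial forest.*

**Remark.** If $N\ge68$, the inequality in case (b) holds for all $p\ge2$ and $L\ge2$. Case (a) allows every $w^*$. With $N=100$ it applies whenever $p\le100$ and $L\ge18$.

**Corollary 1.** *For the designs and ensemble sizes of Theorem 1, let $y_i=f(x_i)+\epsilon_i$, where $f$ is arbitrary and the errors are i.i.d. with mean zero and variance $\sigma_0^2\in(0,\infty)$. Let $\sigma^2$ be sampled, or fixed at $\sigma_0^2$. Then*

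$$\Big\|\,\mathrm{Law}(F\mid y)-\bigotimes_{x\in\mathcal X}N\big(\bar y(x),\sigma_0^2/n_x\big)\Big\|_{TV}\to0\quad\text{in probability.}$$

*If $L\ge4$, then also $\max_x|\hat f(x)-\bar y(x)|\le n^{-1+o(1)}$ with probability tending to one.*

Stationary credible intervals therefore have exact asymptotic coverage for every $f$, including functions with no main effects. The price is that all $(N+1)^p$ degrees of freedom are spent, even when $f$ is constant.

The BART posterior behaves in the opposite way. For fixed $\sigma^2$, i.i.d. covariates and sub-Gaussian errors, it concentrates on the forests of smallest dimension among those that represent $f$ (Tan et al., 2024a). If $f$ ignores even one predictor, the total variation distance between that posterior and $\nu_n$ thus tends to one.

### 3.2 Pure noise with many predictors

On a fixed grid, saturation costs a large constant factor in risk. When the design grows with $n$, it can cost essentially the entire rate.

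**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a sequence of designs, with $n$ rows, at most $n$ cutpoints, entries in a fixed finite set and at most two nonzero entries per row, that has the following property. If the $y_i$ are i.i.d. $N(0,\sigma_0^2)$, then for every fixed $L\ge2$, with probability tending to one,*

$$\nu_n(\text{every tree has at least } n^{1-\varepsilon}\text{ leaves})\ge 1-o(1)\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\hat f(x_i)^2\ge n^{-\varepsilon}.$$

Neither the prior nor the single-tree algorithm has this defect.

**Proposition 1.** *Take any designs with at most $n$ cutpoints and i.i.d. $N(0,\sigma_0^2)$ responses. Let $\sigma^2=\sigma_0^2$ and $\beta>0$. Consider either the BART posterior with any fixed $L$, or $\nu_n$ with $L=1$. With probability tending to one, this distribution gives mass at least $1-1/n$ to forests with $O(\log n)$ leaves, and its mean has in-sample mean squared error $O(n^{-1}\log^2n)$.*

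See Appendix C for the proof.

## 4 A single tree update

This section shows that shared structure is hard to lose in one update, and describes two ways in which new structure is gained.

### 4.1 Notation

Both theorems are proved by one argument, applied in two settings.

*The grid setting* is that of Theorem 1. Put $m=n$, $w(x)=n_x/n$ and $\eta=n^{-1/2}$.

*The block setting* provides the designs of Theorem 2. Take $p=2$ and positive integers $w(x)$ for $x\in\mathcal X\setminus\{0\}$. Put

$$m=\lfloor n^{\varepsilon/3}\rfloor,\qquad B=\Big\lfloor \frac{n}{m^2\sum_{x\neq 0} w(x)}\Big\rfloor,\qquad \eta=n^{-2-\beta}.$$

There are $B$ pairs of predictors, called blocks. For each block and each $x\ne0$, there are $mw(x)$ rows that equal $x$ on that block and zero elsewhere. The remaining rows, at least $n(1-1/m)$ of them, are zero. We fix one block and identify its design points, together with the origin, with $\mathcal X$. Each tree induces a tree on $\mathcal X$, and all terms below refer to the induced trees. We set $w(0)=\infty$.

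In both settings Condition 1 is assumed, $n$ is large, and

$$\delta=m^{-1/2}\log^2n.$$

Positive constants $c,C$ do not depend on $n$, the responses, the state of the chain or the block. A probability is *negligible* if it is $O(n^{-a})$ for every $a$, with the same uniformity.

There are $M=pN$ cutpoints on $\mathcal X$. We use the following terms.

- A cutpoint $e$ *crosses* a box $A$ if $s_e$ is not constant on $A$. It is *full* in a tree if it crosses no leaf. A tree is saturated exactly when all cutpoints are full.
- A tree *isolates* a point $z$ if $\{z\}$ is a leaf.
- Two points are *adjacent across* $e$ if $e$ is the only cutpoint separating them. In that case $e$ is a *face* of both.
- For a set $S$ of cutpoints, the *$S$-cells* are the boxes into which these cutpoints divide $\mathcal X$.

For functions on a box $A$, with bars denoting $w$-weighted means, define

$$\langle u,v\rangle_A=\sum_{x\in A}w(x)\{u(x)-\bar u_A\}\{v(x)-\bar v_A\},\qquad \Gamma_A(e;u)=\frac{\langle u,s_e\rangle_A}{\langle s_e,s_e\rangle_A^{1/2}},$$

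where $e$ crosses $A$. If $w(0)=\infty$ and $0\in A$, then $\bar u_A=u(0)$ and the origin is omitted from the sum. In all cases this is an inner product on functions modulo constants, and $|\Gamma_A(e;u)|\le C\|u\|_\infty$. We drop the subscript when $A=\mathcal X$.

In an update of tree $h$, let $u=\bar y-\sum_{l\ne h}g_l$, a function on $\mathcal X$. A box is *flat* if $|\Gamma_A(e;u)|\le\delta$ for every $e$ crossing it. Let $V_l$ be the space of functions constant on the leaves of $T_l$ before the update, and put

$$U=V_h\cap\sum_{l\ne h}V_l,\qquad U_0=\{\varphi\in U:\varphi(0)=0\}.$$

The data do not identify $g_h$ in the directions $U$. Probabilities concerning an update are conditional on the past.

### 4.2 Three properties of an update

**Lemma 1.**

*(i) Given $\sigma^2$, every leaf parameter has posterior mean at most $C\max|\bar y|$ in absolute value. The vector $u$ is Gaussian, its mean and covariance are bounded by $C$, and its covariance is at least $c$ times the Euclidean projection onto $U_0$.*

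*Outside a negligible event for the draw in step 1, we have $\sigma^2\in[c,C]$, and the following hold at each node $A$, given that draw and all earlier choices.*

*(ii) Stopping has negligible probability unless $A$ is flat. Choosing a cutpoint $e$ with $|\Gamma_A(e;u)|<\max_{e'}|\Gamma_A(e';u)|-\delta$ has negligible probability.*

*(iii) If $\|u\|_\infty\le R'$, each cutpoint crossing $A$ is at least $c(R')\eta$ times as likely as stopping.*

See Appendix A for the proof.

### 4.3 Losing structure

Call a cutpoint *shared* if, before the update, it is full in $T_h$ and in some other tree. Call a point *shared* if it is isolated by $T_h$ and by some other tree. The *loss* of the update is the larger of two counts:

1. the number of shared cutpoints that are not full in the new tree;
2. the number of non-singleton leaves of the new tree that contain a shared point.

As long as there is no loss, whatever is full or isolated in two given trees remains so. Call $u$ *regular* if no flat box is crossed by a shared cutpoint and no flat non-singleton box contains a shared point.

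**Lemma 2.** *For $k\ge1$, the loss is at least $k$ with probability at most $C\delta^k$. Moreover, $u$ is regular with probability at least $1-C\delta$.*

*Proof.* Fix a tree $T$ whose loss would be at least $k$. Let $\mathcal G$ be the linear map that sends $\varphi$ to the list of all $\Gamma_A(e;\varphi)$, where $A$ is a leaf of $T$ and $e$ crosses $A$. We claim that $\mathcal G$ has rank at least $k$ on $U$, and hence on $U_0$.

Suppose first that $k$ shared cutpoints are not full in $T$. Let $\varphi=\sum a_es_e\in U$ be a combination of them with $\mathcal G\varphi=0$. On a leaf $A$, the function $\varphi$ is a constant plus a combination of the $s_e$ crossing $A$, and it is orthogonal to each of these. So $\varphi$ is constant on every leaf. For each of the $k$ cutpoints $e$, some leaf contains two points adjacent across $e$. Hence $a_e=0$.

Suppose instead that $k$ non-singleton leaves contain shared points. Choose one such point $z$ in each, so that $1_z\in U$. The vectors $\mathcal G1_z$ have disjoint supports, so it suffices that they are nonzero. For this we need a cutpoint crossing the leaf for which $1_z$ has different means on the two sides. Any crossing cutpoint will do, except when the leaf contains an origin of infinite weight and $z\neq0$. In that case take one separating $z$ from the origin. This proves the claim.

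There are finitely many configurations of trees on $\mathcal X$, and the finite weights stay in a compact subset of $(0,\infty)$. By Lemma 1(i), the covariance of $\mathcal Gu$ given $\sigma^2$ therefore has $k$ eigenvalues of size at least $c$. Thus all leaves of $T$ are flat with probability at most $C\delta^k$. Sum over $T$ and apply Lemma 1(ii). The same argument, applied to one box at a time with $k=1$, gives regularity. ∎

Consider any $J$ specified updates. Summing over the at most $J^k$ ways to allocate $k$ units of loss among them gives

$$P(\text{their total loss is at least }k)\le(CJ\delta)^k.\tag{2}$$

### 4.4 Gaining structure

The first source of new structure is the unidentified part of $g_h$, which can dictate the root split. A cutpoint used at the root is full.

**Lemma 3 (Steering the root).** *Let $E$ be a set of cutpoints. Suppose that some $\varphi\in U$ with $\|\varphi\|_\infty\le C$ satisfies*

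$$\max_{e\in E}|\Gamma(e;\varphi)|\ge c+\max_{e\notin E}|\Gamma(e;\varphi)|,$$

*where an empty maximum is zero. Then, with probability at least a constant, the update has no loss and splits the root at a member of $E$. This applies in the following cases.*

*(a) Two shared points are adjacent across $e$, and $E=\{e\}$.*

*(b) Another tree is saturated, $S$ is the set of full cutpoints of $T_h$, the leaves of $T_h$ are not the $S$-cells, and $E$ is the complement of $S$.*

*(c) The weights are generic, and $S$ is a proper subset of the cutpoints that contains $(1,1)$ and $(2,1)$ and whose members are all shared. Here $E=\{e(S)\}$, where $e(S)\notin S$ depends only on $S$ and the weights.*

Generic weights are defined in Appendix B, where case (c) is verified. It is also shown there that almost every $w^*$ is generic, and that generic integer weights exist in the block setting.

*Proof.* By Lemma 1(i), given $\sigma^2$ we can write $u=u^\circ+\zeta$. Here $\zeta$ is an independent isotropic Gaussian on $U_0$ with variance $c$, and $\|u^\circ\|_\infty\le C$ with probability at least $1/2$. So for every constant $t$, with probability at least $c(t)$,

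$$\|u-t\{\varphi-\varphi(0)\}\|_\infty\le C+1 .$$

For large $t$, Lemma 1(ii) then forces a root split in $E$. Excluding a loss removes probability at most $C\delta$.

For (a), let the points be $z,z'$ and take $\varphi=1_z/w(z)-1_{z'}/w(z')$, with $1/\infty=0$. Then $\langle\varphi,s_{e'}\rangle=s_{e'}(z)-s_{e'}(z')$, which is $\pm1$ for $e'=e$ and zero otherwise.

For (b), some $S$-cell contains two points $z,z'$ that lie in different leaves and are adjacent across a cutpoint $e\notin S$. Only $e$ can have separated them, so their leaves lie on opposite sides of $e$. Let $\varphi_1$ be the projection of $s_e$ onto $V_h$, obtained by averaging over leaves. Let $\varphi_2\in V_h$ be its projection onto the span of $\{s_{e'}:e'\in S\}$. Then $\varphi=\varphi_1-\varphi_2$ lies in $V_h=U$ and is orthogonal to $s_{e'}$ for all $e'\in S$. Its values at $z$ and $z'$ differ by one, so $\langle\varphi,s_e\rangle=\langle\varphi,\varphi\rangle\ge c$. ∎

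The second source of new structure is the sampling of cutpoints.

**Lemma 4 (Chance splits).** *Let $S$ be a set of shared cutpoints and let $Z\subset\mathcal X$. Let $k$ be the number of pairs $(z,e)$ in which $z\in Z$ and $e\notin S$ is a face of $z$. With probability at least $c\eta^k$, the update has no loss and isolates every point of $Z$.*

*Proof.* With probability at least $1/2$, the draw in step 1 gives a bounded, regular $u$ to which Lemma 1(ii) and (iii) apply. Condition on such a draw. A loss now has negligible probability.

Let $k(A)$ count the pairs $(z,e)$ above for which $z\in A$ and $e$ crosses $A$. We show by induction on $|A|$ that, once $A$ is reached, all points of $Z\cap A$ become isolated with probability at least $2^{1-|A|}(c\eta)^{k(A)}$. This is trivial if $A$ is a singleton or misses $Z$.

Every split has $k(A_0)+k(A_1)\le k(A)$, which settles the case in which stopping has probability at most $1/2$. Otherwise $A$ is flat, so no member of $S$ crosses it. Some face $e$ of a point of $Z\cap A$ crosses $A$. It is chosen with probability at least $c\eta/2$, and then $k(A_0)+k(A_1)\le k(A)-1$. This completes the induction. ∎

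## 5 Saturation of the forest

The proof has four parts.

1. From any forest, two trees become saturated in polynomial time.
2. Saturated trees quickly repair small losses.
3. Two saturated trees cause all the others to become saturated.
4. Undoing this requires $L-1$ large losses close together in time, which takes much longer than part 1.

Time $s$ means the end of sweep $s$. A set of trees is saturated if all its members are.

### 5.1 Reaching saturation

**Lemma 5.** *Let $r=p(N+p+1)$, or let $r=3p+2$ if the weights are generic. For any forest and any two of its trees, with probability at least $c\eta^{2r}$ the next $M+2$ sweeps have no loss and leave both trees saturated.*

*Proof.* In each sweep we ask the same thing of both trees. Of the remaining updates we ask only that there be no loss, which costs a constant factor. Let $v_j$ be the $j$th unit vector.

For generic weights, first isolate $0,v_1,v_2$ by Lemma 4. These points have at most $3p+2$ faces in total. Next make $(1,1)$ and $(2,1)$ full in both trees by Lemma 3(a). Then apply Lemma 3(c) repeatedly. Both trees acquire the same cutpoint $e(S)$, so $S$ grows by one in every sweep.

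For arbitrary weights, first isolate $0,v_1,\dots,v_p$, which have at most $p(p+2)$ faces. Use Lemma 3(a) to make $S=\{(j,1):j\le p\}$ full in both trees. Next isolate the points $kv_j$ with $k\ge2$ even, which have $p(N-1)$ faces outside $S$. The two counts add up to $r$. Each segment $\{v_j,2v_j,\dots,Nv_j\}$ is an $S$-cell, so its odd points are now isolated too. Every cutpoint $(j,k)$ therefore lies between two adjacent shared points, $(k-1)v_j$ and $kv_j$. Lemma 3(a) makes the remaining cutpoints full one at a time. ∎

### 5.2 Repairing losses

Put $\ell=\lceil\log^2n\rceil$ and $\theta=(\ell\delta)^{b+1}$. A *shock* is a tree together with a run of $\ell$ consecutive sweeps in which its updates have total loss greater than $b$. Shocks are *disjoint* if they have no update in common. By (2), any $k\le L$ specified disjoint shocks all occur with probability at most $C\theta^k$.

**Lemma 6.** *Let a set $H$ of at least two trees be saturated at time $s$. Outside a negligible event, either a member of $H$ has a shock in $(s,s+\ell]$, or $H$ is saturated again at some time in $(s,s+\ell]$.*

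*Proof.* Define the *defect* of two trees as the least $d$ for which there is a set $S$ of cutpoints with the following properties. It is full in both trees, it omits at most $d$ cutpoints, and at most $d$ of the $S$-cells are bad. Here a cell is *bad* unless both trees isolate all its points. Two saturated trees have defect zero.

An update of either tree with loss $k$ raises the defect by at most $k$. To see this, let $S'$ consist of the members of $S$ that remain full, so that $|S\setminus S'|\le k$. A bad $S'$-cell contains either a previously bad $S$-cell or a new non-singleton leaf made of shared points. There are thus at most $d+k$ bad $S'$-cells.

Suppose that the defect is at most $2b$ and that $e=(j,k)$ is not full in both trees. If $S$ contains $M_i$ cutpoints on variable $i$, the number of $S$-cells crossed by $e$ is

$$\prod_{i\ne j}(1+M_i)\ge1+(p-1)N-2b>2b .$$

One of these cells is not bad. It contains two points adjacent across $e$ that both trees isolate. By Lemma 3(a), with constant probability the next sweep has no loss and makes $e$ full in both trees.

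Apply this to one cutpoint and one pair at a time. Whenever all pairs in $H$ have defect at most $2b$, the set $H$ is saturated $LM$ sweeps later with probability at least $c$. The defects obey this bound until some member has accumulated a loss greater than $b$ since time $s$. The exceptional event therefore has probability at most $(1-c)^{\lfloor\ell/(LM)\rfloor}$, which is negligible. ∎

### 5.3 Saturating the other trees

**Lemma 7.** *There is an integer $W$, equal to $n^{1/2+o(1)}$ in the grid setting and to $\eta^{-2r}n^{o(1)}$ in the block setting, with the following property. If two trees are saturated at time $s$, then outside a negligible event either a shock occurs within $(s,s+W]$, or the whole forest is saturated at some time in $[s,s+W]$.*

*Proof.* Let $H$ be saturated, with $|H|\ge2$, and let $T_h\notin H$. We first find $W_0$ and $\gamma$ such that, with probability at least $\gamma$, the set $H\cup\{T_h\}$ is saturated at some time within $W_0$ sweeps. In the block setting, Lemma 5 gives $W_0=M+2$ and $\gamma=c\eta^{2r}$.

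Now take the grid setting. Until a loss occurs, $H$ stays saturated and the set $S$ of full cutpoints of $T_h$ cannot shrink. If the leaves of $T_h$ are not the $S$-cells, Lemma 3(b) enlarges $S$ with constant probability. If they are, and $T_h$ is not saturated, fix a non-singleton leaf $A$. Condition on a bounded regular $u$, as in Lemma 4. Lemma 1(iii) then shows that, with probability at least $c\eta$, there is no loss and $A$ is not a leaf of the new tree. In that event either $S$ has grown or the first case applies.

So a pair of sweeps enlarges $S$ without loss with probability at least $c\eta$, and contains a loss with probability at most $C\delta$. Take $J=\lfloor c/\delta\rfloor$ pairs of sweeps, with $c$ so small that a loss among them has probability at most $1/2$. Let $\pi$ be the probability that $S$ has grown, with no loss so far, at the end of one of these pairs. Each pair begins with neither growth nor loss having occurred with probability at least $1/2-\pi$. Hence $\pi\ge c\eta J(1/2-\pi)$, and so $\pi\ge c/\log^2n$. Repeating at most $M$ times gives $W_0=2JM$ and $\gamma=(c/\log^2n)^M$.

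In either setting, make successive attempts to add a tree to $H$. In the absence of shocks, Lemma 6 allows a new attempt to begin within $\ell$ sweeps of a failed one. The probability of $\lceil\ell/\gamma\rceil$ successive failures is negligible. Take $W=L\lceil\ell/\gamma\rceil(W_0+\ell)$. ∎

### 5.4 The long run

Define

$$D=L(W+4\ell),\qquad t_0=\ell\big(\lceil\ell\eta^{-2r}\rceil+W\big)+D,\qquad \omega=D\theta+\ell\delta,\qquad\rho=t_0\theta(D\theta)^{L-2}.$$

**Proposition 2.** *Suppose that $L\ge2$ and $D\theta\to0$. At any time $t\ge t_0$, from any initial forest, and hence also under $\nu_n$,*

$$P(\text{some tree is not saturated})\le C(\omega+\rho).$$

*If $L\ge4$, then $P(\text{no tree is saturated})\le C(\omega^2+\rho)$.*

*Proof.* By the Markov property we may take $t=t_0$. Since $t_0$ is polynomial in $n$, we may assume that the conclusions of Lemmas 6 and 7 hold for all sets of trees and all $s\le t_0$.

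*The forest becomes saturated.* By Lemma 5, outside a negligible event two trees are saturated within $\lceil\ell\eta^{-2r}\rceil$ sweeps. A shock in the following $W$ sweeps has probability at most $CW\theta=o(1)$. By Lemma 7, this attempt saturates the forest with probability at least $1/2$. Making $\ell$ attempts, we find that outside a negligible event the forest is saturated at some time no later than $t_0-D$.

*It keeps returning to saturation.* Consider the event that some window of $D$ sweeps in $(0,t_0]$ contains $L-1$ disjoint shocks. There are at most $Ct_0D^{L-2}$ ways to place these shocks, so the event has probability at most $C\rho$. Assume that it does not occur.

Let the forest be saturated at a time $s\le t_0-D$. Choose a maximal family of disjoint shocks in $(s,s+D]$. It has at most $L-2$ members, and every other shock in the window shares an update with one of them. This has two consequences. First, two trees have no shock in the window, so by Lemma 6 they are jointly saturated at least once in every $\ell$ sweeps. Second, all shocks in the window lie within $L-2$ intervals of length $3\ell$, so some run of $W+\ell$ sweeps contains none. Lemma 7, applied in this run, saturates the forest again within $(s,s+D]$. It follows that the forest is saturated at some time in $(t_0-D,t_0]$.

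*It is saturated at the end.* Let $|H|\ge2$. Let $\mathcal E_H$ be the event that some member of $H$ has a shock in the last $D$ sweeps or a loss in the last $\ell$ sweeps. Outside $\mathcal E_H$, Lemma 6 shows that $H$ is saturated at some time in $(t_0-\ell,t_0]$, and it then stays saturated. By (2), $P(\mathcal E_H)\le C\omega$. Taking $H$ to be the whole forest gives the first bound.

For disjoint pairs $H$ and $H'$, the events $\mathcal E_H$ and $\mathcal E_{H'}$ involve different updates. So (2) gives $P(\mathcal E_H\cap\mathcal E_{H'})\le C\omega^2$, which yields the second bound. ∎

### 5.5 Proofs of the main results

*Proof of Theorem 1.* The hypothesis implies $L\ge2$ and $b\ge1$. We have $t_0=n^{r+o(1)}$, $D=n^{1/2+o(1)}$ and $\theta=n^{-(b+1)/2+o(1)}$. Since $(L-1)b\ge2r+1$,

$$\omega\le n^{-1/2+o(1)},\qquad\rho=n^{r-1/2-(L-1)b/2+o(1)}\le n^{-1+o(1)}.\tag{3}$$

Apply Proposition 2. ∎

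For the remaining proofs, let $\hat F$ be the mean of $F$ given the forest and $\sigma^2$. Suppose that a design point $x$ is alone in a leaf, whose parameter has posterior mean $\hat\mu$. The normal equation for that parameter reads $n_x\{\bar y(x)-\hat F(x)\}/\sigma^2=\hat\mu/\tau$. Lemma 1(i) therefore gives

$$|\hat F(x)-\bar y(x)|\le\begin{cases}C\sigma^2/n_x&\text{if $x$ is alone in some leaf,}\\ C\max|\bar y|&\text{always.}\end{cases}\tag{4}$$

*Proof of Corollary 1.* For a suitable $R$, Condition 1 holds with probability tending to one. Given a saturated forest and $\sigma^2$, the values $F(x)$ are independent, with

$$F(x)\sim N\big(a_x\bar y(x),\,a_x\sigma^2/n_x\big),\qquad a_x=\frac{L\tau n_x}{\sigma^2+L\tau n_x}.$$

If $\sigma^2$ is sampled, it concentrates at $\mathrm{RSS}/n$ (Appendix A.1), which tends to $\sigma_0^2$ in probability. Then $a_x=1-O(1/n)$, and the first claim follows from Theorem 1.

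If $L\ge4$, Proposition 2 and (3) show that at least one tree is saturated, except with probability at most $n^{-1+o(1)}$. Averaging (4) gives the second claim. ∎

*Proof of Theorem 2.* Use the block setting with generic weights, so that $r=8$. Choose $N$ so large that $b\varepsilon/6\ge16(2+\beta)$. This choice does not depend on $L$. The design has $2NB\le n$ cutpoints and $K\ge cn^{1-2\varepsilon/3}$ distinct nonzero points. With probability tending to one, Condition 1 holds and $\max|\bar y|\le m^{-1/2}\log n$.

Both $t_0$ and $D$ are at most $\eta^{-16}n^{o(1)}\le m^{b/2+o(1)}$, while $\theta=m^{-(b+1)/2+o(1)}$. By Proposition 2, each block is saturated in all trees, except with $\nu_n$-probability at most $m^{-1/2+o(1)}$. By Markov's inequality, with $\nu_n$-probability $1-o(1)$ this holds for at least half the blocks. Every tree then has at least $K/2\ge n^{1-\varepsilon}$ leaves.

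Averaging (4) gives $|\hat f(x)-\bar y(x)|\le m^{-1+o(1)}$ at every nonzero design point. Hence $\sum_{x\ne0}n_x\{\hat f(x)-\bar y(x)\}^2=o(K)$. On the other hand, $\sum_{x\ne0}n_x\bar y(x)^2$ has the $\sigma_0^2\chi^2_K$ distribution. Thus $\sum_i\hat f(x_i)^2\ge\sigma_0^2K/2\ge n^{1-\varepsilon}$ with probability tending to one. ∎

## 6 Discussion

The parts of XBART that it shares with BART are well regularized, and so is a single call to GrowFromRoot. The regularization is lost when these parts are iterated together. Sampling the leaf parameters turns shared structure into apparent signal, and greedy regrowth turns signal into more structure.

Regularization is therefore a transient property of this chain. For example, let $f$ be constant in Corollary 1 and start from trees with no splits. By (5) below, each update makes a split with probability $O_P(n^{-1/2})$. The fit remains constant for any $o(n^{1/2})$ sweeps, and after polynomially many sweeps it is the saturated model. The number of sweeps should be regarded as a tuning parameter, and convergence should not be regarded as the goal.

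The results have three limitations. First, they concern the chain for which He and Hahn establish stationarity, with joint leaf draws and fixed $\tau$. Their default algorithm redraws the leaves of one tree at a time. The lower bound in Lemma 1(i) does not hold for it, and its long-run behavior is not determined here. Second, the constants can be very large, so the theorems do not conflict with the good performance reported for runs of a few dozen sweeps. Third, the designs of Theorem 2 were constructed for the proof, and they produce very deep trees. Whether the same loss of rate occurs for continuous covariates in a fixed dimension remains open.

## A Proof of Lemma 1

Let $\mathbf Z$ be the matrix of leaf indicators of the forest, with one row for each observation.

### A.1 The error variance

Suppose that $\sigma^2$ has an inverse-Gamma$(a_\sigma,b_\sigma)$ prior. Let $\lambda_i$ be the eigenvalues of $\tau\mathbf Z\mathbf Z^t$, and let $z_i$ be the coordinates of $y$ in a corresponding orthonormal basis. The log posterior density of $\log\sigma^2$ has derivative

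$$-\frac12\sum_i\frac{\sigma^2}{\sigma^2+\lambda_i}+\frac12\sum_i\frac{\sigma^2z_i^2}{(\sigma^2+\lambda_i)^2}-a_\sigma+\frac{b_\sigma}{\sigma^2}.$$

There are at most $n/2$ distinct design points. So at least $n/2$ of the $\lambda_i$ vanish, and the corresponding $z_i^2$ sum to at least $\mathrm{RSS}$. By Condition 1, the derivative is at least $n/4$ for $\sigma^2\le1/(2R)$ and at most $-n/8$ for $\sigma^2\ge5R$. Hence $\sigma^2\in[1/(4R),10R]$ outside a negligible event.

For a saturated forest in the grid setting, the nonzero eigenvalues are $L\tau n_x$. On the interval just found, the derivative is then $-n/2+\mathrm{RSS}/(2\sigma^2)+O(1)$. So the posterior concentrates at $\mathrm{RSS}/n$.

### A.2 The leaf parameters

*Mean.* Given $\sigma^2$, the posterior mean solves a weighted least squares problem. It has one equation $F(x)=\bar y(x)$ for each distinct design point and one equation $\mu=0$ for each leaf. The solution of a full-rank weighted least squares problem is a convex combination of the solutions of its nonsingular square subsystems. This follows from Cramer's rule and the Cauchy–Binet formula; see Ben-Tal and Teboulle (1990). In the grid setting, these subsystems have $0$–$1$ matrices of bounded size, so their solutions are bounded by $C\max|\bar y|$.

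In the block setting, $L$ unknowns belong to the leaves that contain the origin. Every other unknown belongs to one block and appears only in the equations of that block. A nonsingular square subsystem has, for each block, at least as many equations as that block has unknowns. So at most $L$ blocks have a surplus. Keep these blocks and the block of interest, and delete the equations and unknowns of all other blocks. By block triangularity, what remains is a nonsingular square $0$–$1$ system of bounded size. The same bound follows.

*Covariance.* The posterior covariance $(\mathbf Z^t\mathbf Z/\sigma^2+I/\tau)^{-1}$ is at most $\tau I$, and at least $\tau$ times the projection onto $\ker\mathbf Z$. Write $\varphi\in U_0$ as $\sum_{l\ne h}\varphi_l$, with $\varphi_l\in V_l$, $\varphi_l(0)=0$ and $\|\varphi_l\|_2\le C\|\varphi\|_2$.

Adding $\varphi$ to $g_h$ and subtracting each $\varphi_l$ from $g_l$ is a move in $\ker\mathbf Z$. This is also true in the block setting, because an induced leaf without the origin is a leaf of the actual tree. The move has length at most $C\|\varphi\|_2$, and it changes $u$ by $\varphi$. Hence $\mathrm{Var}(a^tu\mid\sigma^2)\ge c(a^t\varphi)^2/\|\varphi\|_2^2$ for every vector $a$. Taking $\varphi$ to be the projection of $a$ onto $U_0$ proves (i).

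### A.3 The split probabilities

By A.1 and A.2, outside a negligible event $\sigma^2\in[c,C]$ and the mean residual is at most $\log n$ in absolute value at every design point. Consider a cutpoint of the grid, or of the chosen block. Its smaller child contains between $cm$ and $Cm$ observations. Rearranging (1) gives

$$\log\Lambda_e=\frac{G_e^2}{2\sigma^2}-\frac12\log m-\vartheta_e+O(1),\qquad G_e=\Big(\frac{n_{A_0}n_{A_1}}{n_A}\Big)^{1/2}|\bar u_{A_1}-\bar u_{A_0}|,\tag{5}$$

where the counts and means are those of the actual node, and

$$2\vartheta_e=\sum_{i=0,1}\frac{n_{A_i}\bar u_{A_i}^2}{\sigma^2+\tau n_{A_i}}-\frac{n_A\bar u_A^2}{\sigma^2+\tau n_A}\in\Big[0,\ \frac{\bar u_{A_0}^2+\bar u_{A_1}^2}{\tau}\Big].$$

In the grid setting, and at block nodes without the origin, $G_e=\sqrt m\,|\Gamma_A(e;u)|$. At a node of the block setting that contains the origin, the child $A_1$ lies within the block. The child $A_0$ contains at least $n(1-1/m)$ copies of the origin, so its mean is $u(0)+O(m^{-1}\log n)$. In all cases, therefore,

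$$G_e/\sqrt m=|\Gamma_A(e;u)|+O(m^{-1}\log n),$$

where on the right $A$ denotes the induced box.

The null weight $\Lambda_\emptyset$ is at most $C$ in the grid setting, and at most $Cn^{1+\beta}$ in the block setting. If $|\Gamma_A(e;u)|>\delta$, then $G_e^2\ge\frac14\log^4n$. If $|\Gamma_A(e;u)|>|\Gamma_A(e';u)|+\delta$, then $G_e^2-G_{e'}^2\ge\frac14\log^4n$. All other terms in (5) are $O(\log^2n)$. The odds of stopping in the first case, or of choosing $e'$ in the second, against choosing $e$ are thus at most $\exp(-c\log^4n)$. This gives (ii). If $\|u\|_\infty\le R'$, then $\Lambda_e\ge c(R')m^{-1/2}$, which gives (iii).

In the block setting, an induced node containing the origin corresponds to a run of actual nodes, along which other blocks are split. Its outcome is the first choice in the run that is either a stop or a cutpoint of the chosen block. The bounds on odds hold at every node of the run, so they hold for that outcome as well. ∎

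## B Generic weights

Let $S$ be a proper subset of the cutpoints that contains $(1,1)$ and $(2,1)$. For $j=1,2$, fix nonzero numbers $a_j(I)$ that sum to zero, indexed by the intervals $I$ into which $S$ divides variable $j$. For an $S$-cell $A=I_1\times\dots\times I_p$, let $a_A=a_1(I_1)a_2(I_2)$. Then $\sum_Aa_A\psi(A)=0$ whenever $\psi(A)$ depends on only one of the intervals $I_j$. Put $\varphi_S=\sum_Aa_A1_A/w(A)$, so that

$$\langle\varphi_S,s_e\rangle=\sum_Aa_A\frac{w(A\cap\{s_e=1\})}{w(A)}.\tag{6}$$

In the block setting, $\{0\}$ is an $S$-cell and contributes zero.

Expression (6) vanishes for $e\in S$, whatever the weights. It vanishes for every $e$ if the finite weights are all equal. Given $e\notin S$, start from equal weights and move a little weight between two points that are adjacent across $e$. These points lie in the same $S$-cell. The move makes (6) nonzero for $e$ and leaves it zero for every other cutpoint.

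Consequently, for distinct $e,e'\notin S$, neither

$$\Gamma(e;\varphi_S)^2\qquad\text{nor}\qquad\Gamma(e;\varphi_S)^2-\Gamma(e';\varphi_S)^2$$

vanishes identically as a rational function of the finite weights. Call the weights *generic* if none of these finitely many functions, over all $S$, is zero. The functions are homogeneous, so almost every point of the simplex is generic. A nonzero polynomial cannot vanish at all positive integer vectors, so generic integer weights exist in the block setting.

For generic weights, $|\Gamma(e;\varphi_S)|$ has a unique maximizer $e(S)$, which lies outside $S$. In the grid setting it suffices that $w^*$ be generic, because the gap persists at all nearby weights. If every member of $S$ is full in $T_h$ and in one common other tree, then $\varphi_S\in U$. This is the sense in which the set $S$ is shared in Lemma 3(c) and in its use in Lemma 5, so case (c) follows. ∎

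## C Proof of Proposition 1

Let $\Pi$ be the BART tree prior. It splits a node at depth $d$ with probability $q_d=\alpha(1+d)^{-\beta}$, at a uniformly chosen candidate. Write $|T|$ for the number of nodes. For every $\lambda>1$ we have $\sum_T\Pi(T)\lambda^{|T|}\le C(\lambda)$. Indeed, $q_d\to0$, so below a fixed depth the tree is dominated by Galton–Watson trees whose split probability $q$ is so small that $z=\lambda(1+qz^2)$ has a positive solution.

Let $Q(\mathcal F)$ be the marginal likelihood of a forest divided by the true density of $y$, so that $EQ(\mathcal F)=1$. The forest $\mathcal F_0$ with no splits has $Q(\mathcal F_0)\ge(1+L\tau n/\sigma^2)^{-1/2}$ and prior probability at least $(1-\alpha)^L$. The posterior probability of $\mathcal F$ is thus at most $C\sqrt n\,\Pi(\mathcal F)Q(\mathcal F)$.

For XBART with $L=1$, multiply the weights in (1) by $q_d/|\mathcal C|$. They become $q_d\Lambda_e/|\mathcal C|$ and $1-q_d$, and their sum is at least $1-\alpha$. The product of the $\Lambda_e$ over the splits of $T$ telescopes to $Q(T)/Q(\mathcal F_0)$. Hence

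$$\nu_n(T)\le C\sqrt n\,(1-\alpha)^{-|T|}\,\Pi(T)Q(T).$$

In both cases, the expected mass of forests with more than $k$ nodes is at most $C\sqrt n\,e^{-k}$. Taking $k=\lceil2\log n\rceil$ and applying Markov's inequality proves the first claim.

Given a forest, the vector of fitted means is no longer than the projection of $y$ onto the span of its leaf indicators. There are at most $(kn+1)^k$ forests with at most $k$ nodes. By the $\chi^2$ tail bound and a union bound, all their projections have length $O(\log n)$ with probability tending to one. The other forests contribute at most $\|y\|_2/n$ to the length of the overall mean. Squaring and dividing by $n$ proves the second claim. ∎
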